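# A Short Proof of the Spectrum-Revealing Bounds for Truncated LU

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated LU factorization is a cheap low-rank approximation whose quality depends on its pivots. Anderson and Gu introduced **Spectrum-Revealing LU** (SRLU), in which one stopping test controls both the approximation error and the leading singular values. We give a short, complete proof of their main result. The test bounds the data matrix from below on a coordinate subspace of dimension $k+1$, and the approximation agrees with the data on a hyperplane of that subspace. Both kinds of bound follow, with no estimate for the inverse of the pivot block or for the elimination multipliers. The argument supplies a step missing from the published proof. It also lowers the spectral constant from $O(mnk^2f^3)$ to $O(mnk^2f^2)$, where $f$ is the tolerance, and this order is optimal for the test.

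## 1. Introduction

Low-rank approximation replaces a large data matrix by two thin factors. The product should be close to the data, and it should retain the leading singular values. These are separate requirements: an approximation can have optimal spectral-norm error and still lose a leading singular value almost entirely.

Let $A\in\mathbb R^{m\times n}$ and $1\le k<\min(m,n)$. A rank-$k$ truncated LU factorization is

$$
\Pi_1A\Pi_2^T=\underbrace{\begin{pmatrix}L_{11}\\ L_{21}\end{pmatrix}}_{\widehat L}\underbrace{\begin{pmatrix}U_{11}&U_{12}\end{pmatrix}}_{\widehat U}+\begin{pmatrix}0&0\\0&S\end{pmatrix},
\tag{1}
$$

where $\Pi_1,\Pi_2$ are permutations, the $k\times k$ **pivot block** $A_{11}=L_{11}U_{11}$ is nonsingular, and $S$ is the Schur complement. The main result of (Anderson & Gu, 2017), their Theorems 4 and 5, says that a certain exchange procedure makes $\widehat L\widehat U$ meet both requirements. This work derives that result from one inequality. Its CUR versions, their Theorems 6 and 7, take a few more lines.

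### 1.1. Background on Truncated LU

Permutations do not change singular values, so we absorb them into $A$. We write

$$
B=\widehat L\widehat U,\qquad \sigma_j=\sigma_j(A),\qquad N=\sqrt{(m-k)(n-k)}.
$$

The rank-$j$ truncated SVD of $B$ is $B_j$, and $\|X\|_{\max}$ is the largest absolute value of an entry of $X$. Arithmetic is exact.

Let $\alpha$ be the top left entry of $S$. The **bordered block** $W$ is the leading $(k+1)\times(k+1)$ submatrix of $A$. Since $\alpha$ is the Schur complement of $A_{11}$ in $W$,

$$
\det W=\alpha\det A_{11}.
\tag{2}
$$

In particular, $W$ is invertible when $\alpha\ne0$.

## 2. Previous Work

### 2.1. Maximum Volume and Rank-Revealing LU

Bounding a Schur complement through the inverse of a bordered block is the method of (Goreinov & Tyrtyshnikov, 2001); see (Ullrich, 2026) for recent entrywise bounds. Exchange procedures that terminate because a determinant grows appear in (Gu & Eisenstat, 1996; Pan, 2000; Miranian & Gu, 2003). We use both ideas, as Anderson and Gu do.

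Singular value bounds for LU are proved in (Pan, 2000; Miranian & Gu, 2003; Schork & Gondzio, 2020; Damle et al., 2024) under local maximum volume hypotheses. These bounds compare $A$ with $A_{11}$. The SRLU test is too weak for that comparison, since it allows $\sigma_1(A)/\sigma_1(A_{11})$ to be arbitrarily large (Section 5.2).

### 2.2. Spectrum-Revealing Guarantees

Anderson and Gu prove $\|S\|_2\le\gamma\sigma_{k+1}$ with $\gamma=O(fk\sqrt{mn})$, and our proof of this error bound is essentially theirs. For the lower singular value bound, their supplement reaches

$$
\sigma_j\le\sigma_j(B)\left(1+\frac{\|S\|_2}{\sigma_j(B)}\right)
$$

and then appeals to the error bound. A comparison of $\|S\|_2$ with $\sigma_j(B)$ is still needed, and the error bound does not imply one (Section 5.1).

The closest complete argument known to us is the analysis of spectrum-revealing QR in (Xiao et al., 2017). It makes two estimates: one for the inverse of the bordered block and one for the inverse of the pivot block. In QR these blocks are triangular, so the second inverse is a submatrix of the first. In LU this fails. Passing between the inverses then takes a block inversion and costs an extra factor of $f$ (Section 5.2).

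Our proof removes the second estimate. The closing scalar step is the one used by Xiao et al., and bounds of the same shape for Cholesky appear in (Xiao & Gu, 2016).

### 2.3. CUR Approximations

Anderson and Gu obtain their CUR singular value bound by expanding $A$ in blocks along QR and LQ factorizations and perturbing two Gram matrices in turn. We replace that calculation by the Pythagorean identity for an orthogonal projection. The identity is standard, and we claim no novelty for working in the Frobenius norm. Gap-dependent Frobenius bounds for an LU-based CUR decomposition appear in (Chen et al., 2020).

## 3. Main Contribution: One Inequality on Two Subspaces

### 3.1. Spectrum-Revealing Pivoting (SRP)

Algorithm 1 is the exchange procedure of Anderson and Gu, with its indices written out. Its stopping test is

$$
\|W^{-1}\|_{\max}\le\frac{f}{|\alpha|}.
\tag{3}
$$

> **Algorithm 1: SRP (Anderson & Gu, 2017)**
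>
> **Input:** any factorization (1) and a tolerance $f>1$.
>
> 1. If $S=0$, stop. Otherwise permute the last $m-k$ rows and $n-k$ columns so that $|\alpha|=\|S\|_{\max}$.
> 2. If (3) holds, stop.
> 3. Let $(W^{-1})_{qp}$ be an entry of largest magnitude. Take as the new pivot block $W$ without row $p$ and column $q$.
> 4. Restore the form (1) and return to step 1.

Their proofs also take $|\alpha|=\|S\|_{\max}$. Approximate choices of $\alpha$ are treated in the supplement.

### 3.2. What the Test Controls

The test bounds $\|Ax\|_2$ from below for unit vectors $x$ supported on the first $k+1$ coordinates. This bounds $\sigma_{k+1}(A)$ from below.

Now set coordinate $k+1$ to zero. By (1), $A$ and $B$ have the same first $k$ columns, so $Ax=Bx$. The same inequality therefore bounds $\sigma_k(B)$ from below, with the same constant. In terms of classical interlacing, we use the first $k$ columns of $W$, a $(k+1)\times k$ submatrix of $B$, in place of the square block $A_{11}$.

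## 4. Theoretical Results

Complete proofs follow the references. They use no result from the papers discussed in Section 2.

### 4.1. Analysis of an Arbitrary Truncated LU Factorization

**Theorem 1.** *Every factorization (1) with $\alpha\neq0$ satisfies*

$$
\min\{\sigma_{k+1}(A),\ \sigma_k(B)\}\ge\frac1{\|W^{-1}\|_2}.
$$

No pivoting rule is assumed here. The role of SRP is to make the right-hand side at least a fixed fraction of $\|S\|_F$.

### 4.2. Analysis of the Output of SRP

Set

$$
\gamma=f(k+1)N,\qquad \tau=\gamma(1+\gamma).
$$

**Theorem 2 (SRLU Error and Spectral Bounds).** *SRP terminates. For $1\le j\le k$, its output satisfies*

$$
\|A-B\|_2\le\|A-B\|_F\le\gamma\sigma_{k+1},
\tag{4}
$$

$$
\|A-B_j\|_2\le\sigma_{j+1}+2\gamma\sigma_{k+1},
\tag{5}
$$

$$
\sigma_j(B)\ge\frac{\sigma_j}{1+\gamma},
\tag{6}
$$

$$
\frac{\sigma_j}{1+\tau\,\sigma_{k+1}/\sigma_j}\le\sigma_j(B)\le\sigma_j\left(1+\gamma\frac{\sigma_{k+1}}{\sigma_j}\right).
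\tag{7}
$$

Bounds (4) and (5) give Theorem 4 of Anderson and Gu, with $\gamma=O(fk\sqrt{mn})$. Bound (7) gives their Theorem 5. Their constant $O(mnk^2f^3)$ becomes $O(mnk^2f^2)$ on the left and $\gamma$ on the right. Bounds (4) and (6) are the two conditions in their definition of a spectrum-revealing factorization.

The CUR version of the approximation is $C=\widehat L\,(\widehat L^\dagger A\widehat U^\dagger)\,\widehat U$.

**Theorem 3 (CUR Bounds).** *For $1\le j\le k$, the output of SRP satisfies*

$$
0\le\sigma_j^2-\sigma_j(C)^2\le\|A-C\|_F^2\le\gamma^2\sigma_{k+1}^2 .
$$

The last inequality gives their Theorem 6, with $\gamma$ replacing $2\gamma$ in the spectral norm and $O(fkmn)$ in the Frobenius norm. The whole chain gives their Theorem 7,

$$
\sigma_j\ge\sigma_j(C)\ge\sigma_j\sqrt{1-\gamma^2(\sigma_{k+1}/\sigma_j)^2},
$$

whenever the square root is defined.

## 5. Examples

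None of these examples is needed for the proofs.

### 5.1. Small Error Does Not Preserve the Spectrum

Take $k=1$ and $A=\operatorname{diag}(\epsilon,1,1)$ with $0<\epsilon<1/f$. The error $\|S\|_2=\sigma_2=1$ is optimal, but $\sigma_1(B)/\sigma_1=\epsilon$ is arbitrarily small. Thus the lower bound in (7) cannot be deduced from the error bound alone. The test (3) rejects this factorization.

### 5.2. The Cost of Using the Pivot Block

Take $k=1$ and

$$
A=\begin{pmatrix}1&0&t\\0&1&0\end{pmatrix}.
$$

Here $\alpha=1$ and $W=I$, so SRP stops for every $t$. One column exchange multiplies $|\det A_{11}|$ by $|t|$, and $\sigma_1(A)/\sigma_1(A_{11})=\sqrt{1+t^2}$. The hypotheses and conclusions of the maximum volume theory therefore both fail for large $|t|$.

One can instead imitate the QR analysis and bound $A_{11}^{-1}$. Block inversion gives

$$
\alpha W^{-1}=\begin{pmatrix}G&y\\ z^T&1\end{pmatrix},\qquad \alpha A_{11}^{-1}=G-yz^T.
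$$

Under (3) this yields $|\alpha|\,\|A_{11}^{-1}\|_{\max}\le f+f^2$, with equality for $k=1$, $G=-f$ and $y=z=f$. That route produces a spectral constant cubic in $f$. Theorem 1 avoids both the computation and the loss.

### 5.3. Sharpness of the Constants

For any $m,n,k,f$ as above, put $g=1+k(fN-1)>1$. Let $J$ be the $(m-k)\times(n-k)$ matrix of ones, let $\mathbf 1\in\mathbb R^k$ be the vector of ones, and define

$$
A=\begin{pmatrix}H&0\\0&J\end{pmatrix},\qquad H^{-1}=\frac1N I_k+\Bigl(f-\frac1N\Bigr)\mathbf 1\mathbf 1^T.
$$

With pivot block $H$, we have $S=J$, $\alpha=1$ and $\|W^{-1}\|_{\max}=f$. Hence SRP stops at once.

The eigenvalues of the positive definite matrix $H$ are $N$, repeated $k-1$ times, and $N/g$. The only nonzero singular value of $J$ is $N$. Therefore

$$
\|A-B\|_2=\sigma_k=N,\qquad \sigma_k(B)=\sigma_{k+1}=N/g.
$$

Any valid constant in (4) is thus at least $g$, and any valid constant on the left of (7) is at least $g(g-1)$. If $fN\ge2$, then $g-1\ge kfN/2\ge\gamma/4$, so

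$$
g\ge\gamma/4,\qquad g(g-1)\ge\tau/16.
$$

Both orders are optimal for SRP with an arbitrary starting factorization. The example does not rule out better bounds for a particular initialization.

## 6. Conclusion

The SRLU stopping test gives a lower bound for the data matrix on one subspace. On the whole subspace, this bound controls the error. On a hyperplane, it controls the singular values of the approximation. The two uses together prove the spectrum-revealing property with constants of optimal order.

---

# Supplementary Material

## A. The Max–Min Formula

For $X\in\mathbb R^{m\times n}$ and $1\le j\le\min(m,n)$, the Courant–Fischer formula (Golub & Van Loan, 2013, §8.6) states that

$$
\sigma_j(X)=\max_{\substack{V\subseteq\mathbb R^n\\ \dim V=j}}\ \min_{\substack{x\in V\\ \|x\|_2=1}}\|Xx\|_2 .
\tag{8}
$$

The triangle inequality, applied inside (8), gives Weyl's inequality

$$
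|\sigma_j(X)-\sigma_j(Y)|\le\|X-Y\|_2 .
\tag{9}
$$

## B. Proofs of Theorems

**Proof of Theorem 1.** Let $v\in\mathbb R^{k+1}$ be a unit vector, and pad it with zeros to get $x\in\mathbb R^n$. The first $k+1$ entries of $Ax$ form $Wv$, so

$$
\|Ax\|_2\ge\|Wv\|_2\ge 1/\|W^{-1}\|_2 .
$$

These vectors $x$ form the unit sphere of a $(k+1)$-dimensional subspace, so (8) gives the bound on $\sigma_{k+1}(A)$. Those with $x_{k+1}=0$ form the unit sphere of a $k$-dimensional subspace and satisfy $Bx=Ax$ by (1). Hence (8) gives the same bound on $\sigma_k(B)$. ∎

**Proof of Theorem 2.** By Cramer's rule and (2), the block chosen in step 3 has determinant of magnitude

$$
|(W^{-1})_{qp}|\,|\alpha|\,|\det A_{11}|>f\,|\det A_{11}|.
$$

Thus each new pivot block is nonsingular and none recurs. There are finitely many blocks, so SRP stops.

At termination put $s=\|S\|_F=\|A-B\|_F$. If $s\neq0$, counting entries and using (3) gives

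$$
s\,\|W^{-1}\|_2\le\|S\|_F\,\|W^{-1}\|_F\le N|\alpha|\cdot\frac{(k+1)f}{|\alpha|}=\gamma .
$$

Theorem 1 now yields

$$
s\le\gamma\min\{\sigma_{k+1},\ \sigma_k(B)\},
\tag{10}
$$

which also holds if $s=0$. This proves (4).

By (9), $|\sigma_i-\sigma_i(B)|\le s\le\gamma\sigma_{k+1}$ for every $i$. This gives the upper bound in (7). It also gives (5), because

$$
\|A-B_j\|_2\le s+\sigma_{j+1}(B)\le\sigma_{j+1}+2s .
$$

Since $\sigma_k(B)\le\sigma_j(B)$, inequality (10) gives $\sigma_j\le\sigma_j(B)+s\le(1+\gamma)\sigma_j(B)$, which is (6). Finally, $\sigma_j>0$ because $A_{11}$ is nonsingular, and (6) gives

$$
\sigma_j\le\sigma_j(B)+\gamma\sigma_{k+1}\le\sigma_j(B)+\gamma\sigma_{k+1}\frac{(1+\gamma)\sigma_j(B)}{\sigma_j}=\sigma_j(B)\left(1+\tau\frac{\sigma_{k+1}}{\sigma_j}\right).
$$

This is the lower bound in (7). ∎

**Proof of Theorem 3.** The matrices $P=\widehat L\widehat L^\dagger$ and $Q=\widehat U^\dagger\widehat U$ are orthogonal projections. Hence $X\mapsto PXQ$ is an orthogonal projection for the Frobenius inner product. It sends $A$ to $C$ and fixes $B$. By Pythagoras and (4),

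$$
\sum_i\bigl(\sigma_i^2-\sigma_i(C)^2\bigr)=\|A\|_F^2-\|C\|_F^2=\|A-C\|_F^2\le\|A-B\|_F^2\le\gamma^2\sigma_{k+1}^2 .
$$

By (8), multiplying on the left by an orthogonal projection increases no singular value. By transposition, the same holds on the right. Every term of the sum is therefore nonnegative, and so each is at most the sum. ∎

## C. Approximate Choices of $\alpha$

Termination uses only $\alpha\ne0$. The bounds use the maximality of $|\alpha|$ only through $\|S\|_F\le N|\alpha|$. Thus, if the final $\alpha$ satisfies $\|S\|_F\le\theta N|\alpha|$, Theorems 2 and 3 hold with $\gamma$ replaced by $\theta\gamma$ throughout, including in $\tau$.

This condition holds if $|\alpha|\ge\|S\|_{\max}/\theta$. It also holds if $\alpha$ is an entry of largest magnitude in a column of $S$ whose norm is at least $1/\theta$ times the largest column norm. The second case covers the selection of $\alpha$ from a random sketch, whenever the sketch identifies such a column.
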